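# Annealing Can Be Too Slow in Neural Probabilistic Logic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepSeaProbLog learns from comparisons of continuous random variables by replacing them with sigmoids, whose coolness $\beta$ can be raised during training. The variance of the gradient estimate grows with $\beta$, so raising it slowly appears to be the safe choice. We show that it is not. The relaxation gives weight to impossible worlds, and these create traps that survive at every coolness. The outcome is governed by $\tau=\gamma\beta^2/N$, where $\gamma$ is the step size and $N$ the batch size. With each comparison's coolness jittered by an independent random factor, we prove that 1) the estimate is asymptotically unbiased along the training run for all regular programs if and only if $\tau\to\infty$, 2) bounded runs then follow the subgradient flow of the unrelaxed objective, and 3) if $\tau=o(1/\log k)$ at iteration $k$, training can converge to the point where that objective is steepest. Without jitter, one program with four comparisons defeats fast and slow schedules alike.

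## 1 Introduction

DeepSeaProbLog (De Smet et al., 2023) combines neural networks, logic and continuous random variables. It compiles a query into a polynomial in the indicators of comparisons. For learning, the indicators are replaced by sigmoids, following Petersen et al. (2021), and the result is differentiated through reparametrised samples.

This estimate is biased at finite coolness, and De Smet et al. list the choice of an annealing scheme among the limitations of their method. Existing theory for annealed relaxations restricts how fast the coolness may grow (Wagner et al., 2024). We ask the opposite question: *can annealing be too slow?*

It can. A compiled polynomial treats relaxed comparisons as independent coins, so it gives weight to truth assignments that no sample can produce. These add bumps of height and width about $1/\beta$ to the objective. The bumps shrink under annealing, but their slopes do not. What carries training past them is the variance of the estimate, which slow annealing and large batches suppress.

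We make three contributions: (1) explicit programs on which annealed training converges to a non-critical point (Section 4.1), (2) an exact criterion for a schedule to remove the bias along the run (Section 4.2), and (3) a convergence guarantee under this criterion, although the relaxed gradients need not converge to true ones (Section 4.2). For steps $k^{-a}$, coolness $k^b$ and a fixed batch size, with $0<b<a\le1$, jittered training is correct when $b>a/2$ and can fail when $b<a/2$.

## 2 Relaxation concepts

Fix a ground program and a query. Let $\theta\in\mathbb R^n$ collect the learnable parameters. After reparametrisation, the continuous randomness is a vector $u\in\mathbb R^d$ with a fixed density $p$, and the comparisons read $g_i(u,\theta)>0$ for $i=1,\dots,m$. We let parameters enter through the distributions or directly, as learnable thresholds.

Knowledge compilation sums out the discrete variables. It returns a polynomial $F(b,\theta)$, called SP by De Smet et al., that is *affine in each truth value* $b_i$. With $H$ the indicator of $(0,\infty)$, the query has probability
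$$P(\theta)=\mathbb E\,F(H(g(u,\theta)),\theta).$$
We maximise $P$. We allow $F$ arbitrary real coefficients, so sums over a data set have the same form. So do polynomial losses, by using independent copies of $u$.

The relaxation replaces $H(g_i)$ by $\sigma(\beta^{(i)}g_i)$, where $\sigma(z)=1/(1+e^{-z})$ and each comparison has its own coolness $\beta^{(i)}$. A relaxed equality is a product of two sigmoids and counts as two comparisons.

The function $P$ may have kinks. We write $\partial P(\theta)$ for its Clarke subdifferential, the convex hull of the limits of nearby gradients. The critical set is $\mathrm{Crit}=\{\theta:0\in\partial P(\theta)\}$.

## 3 Annealed DeepSeaProbLog

### 3.1 Programs

**Definition 3.1 (Regular program).** A program is *regular* if the following hold.

- **(R1)** The density $p$ is a non-negative locally Lipschitz function times the indicator of a closed convex set $\mathcal U$.
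- **(R2)** The $g_i$ and the coefficients of $F$ are $C^2$, and $\nabla_ug_i\ne0$ whenever $u\in\mathcal U$ and $g_i=0$.
- **(R3)** On each compact set of parameters there are $C,\kappa>0$ such that $|\nabla_\theta g_i|\le C(1+|u|)$ on $\mathcal U$ and $\mathbb E[e^{\kappa|u|};|g_i|\le\varepsilon]\le C\varepsilon$ for all $\varepsilon>0$.

Condition (R3) follows from the others when $\mathcal U$ is compact. It also holds for Gaussian $u$ when the comparisons are affine in $u$. Each comparison is constrained separately, so different boundaries may cross, touch or coincide.

**Example 3.1 (A case split).** The following program splits on the sign of a variable.

```
x ~ uniform(θ-1, θ).    a ~ bernoulli(0.9).
q :- x < -0.5, a =:= 1.
q :- x >= -0.5, x < 0.
q :- x > 0.
```

Here $P(\theta)=0.95+0.1\theta$ for $|\theta|<1/2$. If $S(x)$ is the relaxed polynomial, the mean relaxed derivative is $S(\theta)-S(\theta-1)$. As the coolness parameters grow, $S(0)\to3/4$ and $S(-1)\to0.9$. The relaxed derivative at $0$ therefore tends to $-0.15$, whereas $P'(0)=0.1$.

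Hence the proposition on unbiasedness in the infinite coolness limit of De Smet et al. (2023, Section 4.2) needs further hypotheses. Its proof integrates a Dirac delta against a function that may jump at the same place.

**Example 3.2 (Impossible worlds).** Let $x$ be standard normal, with density $\phi$ and distribution function $\Phi$. Take the four comparisons $x+\alpha_j\theta>0$, where $\alpha=(3,1,-1,-3)$. Let $w_j=b_j\prod_{i\ne j}(1-b_i)$ indicate that only the $j$th one holds. For $M\ge1$, a coin whose bias depends on these cases gives
$$F=\frac12+\frac{w_1-Mw_2+Mw_3-w_4}{2M}.$$
The worlds $w_2$ and $w_3$ never occur, and
$$P(\theta)=\frac12+\frac{\Phi(3\theta)-\Phi(\theta)}{2M}.$$
This function is analytic, has positive derivative on $[-1/2,1/2]$, and is steepest at $0$.

### 3.2 Schedules

**Definition 3.2 (Jittered estimate).** Draw $u$ and independent $\xi_1,\dots,\xi_m$, uniform on $[1,2]$. Put $s_i=\sigma(\beta\xi_ig_i)$ and
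$$G=\nabla_\theta\big[F(s,\theta)\big],\qquad P_\beta(\theta)=\mathbb E\,F(s,\theta).$$

This is the estimate of De Smet et al. with the choice $\beta^{(i)}=\beta\xi_i$. We use it unless stated otherwise. Taking every $\xi_i=1$ gives a *shared coolness*.

Training iterates $\theta_{k+1}=\theta_k+\gamma_k\bar G_k$, where $\bar G_k$ averages $N_k$ fresh independent copies of $G$ at parameter $\theta_k$ and coolness $\beta_k$.

**Definition 3.3 (Admissible schedule).** A deterministic schedule $(\gamma_k,\beta_k,N_k)$ is *admissible* if

- $1\le\beta_k\uparrow\infty$, $\inf_k k\gamma_k>0$ and $\gamma_k\beta_k\log k\to0$;
- each of the three sequences varies by at most a fixed factor on every interval $[k,2k]$.

Its *noise ratio* is $\tau_k=\gamma_k\beta_k^2/N_k$.

Intuitively, a sample near the boundary of a comparison moves the parameter by about $\gamma\beta/N$. The noise ratio compares this distance with the width $1/\beta$ of a bump.

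We measure time by $t_k=\sum_{l<k}\gamma_l$ and write $I(K,T)=\{k\ge K:t_k\le t_K+T\}$. The *bias* at iteration $k$ is
$$e_k=\max_{\zeta\in\partial P(\theta_k)}|\nabla P_{\beta_k}(\theta_k)-\zeta|.$$

## 4 Annealing and learning

### 4.1 Trapping via impossible worlds

A wrong limit at one parameter value might seem harmless. However, training can be attracted to that value.

**Proposition 4.1 (Slow annealing is trapped).** *Take an admissible schedule with $\tau_k\log k\to0$, with or without jitter. Train Example 3.1, or Example 3.2 with $M=4$, from a fixed point of $(-1/4,0)$, starting at iteration $K$. The probability that $\theta_k\to0$ tends to one as $K\to\infty$. In Example 3.2 it is positive already for $K=1$.*

*Proof.* See Appendix E. ∎

With a shared coolness, annealing faster is no remedy.

**Proposition 4.2 (A shared coolness is trapped at every speed).** *Train Example 3.2 with $M=3$, a shared coolness and any admissible schedule. The probability that $\theta_k\to0$ tends to one as $\theta_1\uparrow0$.*

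*Proof.* See Appendix F. ∎

### 4.2 Learning via fast annealing

Our main result says exactly when the bias disappears along the run.

**Proposition 4.3 (Unbiased along the run).** *For an admissible schedule, the following are equivalent.*

1. *$\tau_k\to\infty$.*
2. *For every regular program and every initial point, almost surely on the event that the iterates are bounded,*
$$\lim_{K\to\infty}\sum_{k\in I(K,T)}\gamma_ke_k=0\qquad\text{for all }T>0.$$

*Proof.* See Appendix C, which builds on Appendices A and B. ∎

**Bias comes with noise in the same direction.** The proof rests on three facts. First, bias arises only where two boundaries nearly tie, and it points in the directions that separate them. Second, the estimate makes large jumps in those directions. This uses knowledge compilation: because $F$ is affine in each comparison, independently jittered terms cannot cancel. Third, when $\tau_k$ is large, such a jump breaks the tie and a quick return is unlikely.

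**Proposition 4.4 (Fast annealing is correct).** *Take a regular program, any initial point and an admissible schedule with $\tau_k\to\infty$. Almost surely on the event that the iterates are bounded, the following hold.*

1. *Interpolate the points $(t_k,\theta_k)$ linearly. Every locally uniform limit of the shifts $\theta(t+\cdot)$, as $t\to\infty$, solves $\dot x\in\partial P(x)$.*
2. *The average of $\operatorname{dist}(\theta_k,\mathrm{Crit})$ over $k\le K$, weighted by $\gamma_k$, tends to zero. In particular, if $\theta_k$ converges, its limit is critical.*
3. *If $P(\mathrm{Crit})$ has empty interior, every accumulation point is critical.*

*Proof.* See Appendix D. ∎

**Larger batches can destroy correctness.** Let $\gamma_k\asymp k^{-a}$, $\beta_k\asymp k^b$ and $N_k\asymp k^r$, with $0<b<a\le1$ and $r\ge0$. Proposition 4.4 applies when $2b>a+r$, and Proposition 4.1 applies when $2b<a+r$. Drawing more samples, with nothing else changed, can thus turn a correct scheme into an incorrect one.

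### 4.3 Limitations

The criterion for unbiasedness is exact. For convergence to critical points, a logarithmic gap remains between Propositions 4.1 and 4.4, and it contains the case $2b=a+r$. Our guarantees are asymptotic and assume bounded iterates. They do not cover straight-through implementations, adaptive optimisers, non-smooth networks or plug-in estimates of a logarithmic loss.

Not every program has traps. Suppose that the comparisons contain no parameters and that the density of the continuous variables is a $C^1$ function of $\theta$ with values in $L^1$. Differentiating the density then shows that $\nabla P_\beta\to\nabla P$ locally uniformly. Our examples leave this case through a moving support and through learnable thresholds.

## 5 Related work

From a probabilistic programming perspective, the closest result is Diagonalisation SGD (Wagner et al., 2024), which builds on the smoothed semantics of Khajwal et al. (2023). It anneals sigmoids during training and approaches stationarity for the unrelaxed objective. There, parameters enter only through a diffeomorphism of a fixed support, the relaxed gradients converge uniformly, and no minimum speed is needed. That language allows nested guards, which we do not treat, but it excludes both of our examples. Lee et al. (2018) avoid relaxation by sampling boundary terms, with an efficient method for affine guards.

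From an optimisation perspective, smoothing methods usually reach Clarke critical points through *gradient consistency*: limits of smoothed gradients must be subgradients (Chen, 2012). Without it, Schechtman (2024) shows for definable families that these limits form a conservative field in the sense of Bolte and Pauwels (2021). This gives a weaker notion of criticality, which our traps satisfy. Proposition 4.4 gives Clarke criticality without gradient consistency or definability.

For a fixed non-smooth objective, the artefacts of automatic differentiation lie in a null set that generic runs avoid (Bianchi et al., 2022; Bolte et al., 2023; Traoré, 2026). That argument is unavailable here, since the biased region has positive measure at every step and can attract the run. The chain rule in Appendix D uses the same level-set argument as Traoré's.

The idea that gradient noise removes narrow optima appears in Kleinberg et al. (2018). Kong and Tao (2020) study deterministic steps too large to resolve a fine scale, which would mean $\gamma\beta\gtrsim1$ here. Reading step size over batch size as a temperature follows Jastrzębski et al. (2017), and the logarithm in Proposition 4.1 is familiar from simulated annealing (Hajek, 1988).

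## 6 Conclusion

The relaxed gradient of a DeepSeaProbLog program can point the wrong way at arbitrarily high coolness. Jittered training nevertheless follows the true objective when $\gamma\beta^2/N$ diverges, and this condition is exactly what removes the bias along the run for all regular programs. An annealing scheme therefore has a minimum speed, set by the step size and the batch size.

## A Details on the gradient estimate

Parameters range over a fixed compact set $\Theta$. Positive constants $c,C$ may change between lines and never depend on $\beta$ or the iteration. We write $\mathbb E_k$ for expectation given everything before the samples of iteration $k$. Admissibility gives $\beta_k=o(k/\log k)$ and $I(K,T)\subset[K,C_TK]$.

Put $F_j=\partial F/\partial b_j$ and $y_j=\beta g_j$. Then $G=A+B$, where
$$A=\sum_j\beta\,\xi_j\sigma'(\xi_jy_j)\,F_j(s,\theta)\,\nabla_\theta g_j,\qquad B=(\nabla_\theta F)(s,\theta).$$
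We have $|B|\le C$ and $|A|\le C\beta Z$, with $Z=(1+|u|)\sum_je^{-|y_j|}$. By (R3), $\mathbb E[e^{\kappa|u|}f(|y_j|)]\le(C/\beta)\int_0^\infty f$ for every non-increasing $f\ge0$. Hence, for integers $l\ge1$ and $0<x\le1$,
$$\mathbb EZ^l\le\frac{l!\,C^l}{\beta},\qquad \mathbb E\min(1,Z/x)\le\frac{C\log(e/x)}{\beta}.\tag{1}$$

Likewise, $|P_\beta-P|\le C/\beta$ and $|\mathbb EB-B_0|\le C/\beta$, where $B_0(\theta)=\mathbb E(\nabla_\theta F)(H(g),\theta)$ is continuous. For fixed $\beta$, the estimate is bounded in $L^2$. Thus $\mathbb EG=\nabla P_\beta$, and both this vector and $\mathbb E|v\cdot A|$ are continuous in $(\theta,v)$. Since $\mathbb E|G|\le C$, the limit $P$ is locally Lipschitz.

Let $\epsilon_k=\bar G_k-\nabla P_{\beta_k}(\theta_k)$. By (1), $\mathbb E|G-\mathbb EG|^l\le l!(C\beta)^l/\beta$. Apply Bernstein's maximal inequality for martingales to the individual samples in $I(K,T)$. Its variance and scale parameters are both $O(\gamma_K\beta_K/N_K)$. So for every $\eta>0$ there is $c=c(\eta,T,\Theta)$ with
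$$\Pr\Big(\max_{k\in I(K,T)}\Big|\sum_{l=K}^k\gamma_l\epsilon_l\mathbf 1[\theta_l\in\Theta]\Big|>\eta\Big)\le Ce^{-c/(\gamma_K\beta_K)}.\tag{2}$$
This also holds conditionally on the past, and the bound is summable in $K$.

**Lemma A.1 (No cancellation).** *Fix $u$ with every $y_i\ne0$, and let $v\in\mathbb R^n$.*

*(a) For every real $r\ne0$, we have $\mathbb E_\xi\log^+\big(|r|/|r+v\cdot A|\big)\le C(m)$.*

*(b) Let $0<\delta\le1\le D$. Suppose that all $|y_i|\ge\delta$ and that $|y_j|\le D$. If $b\in\{0,1\}^m$ satisfies $b_i=H(y_i)$ whenever $|y_i|>D$, then*
$$\beta\,|v\cdot\nabla_\theta g_j|\,|F_j(b,\theta)|\le C(m,\delta,D)\,\mathbb E_\xi|v\cdot A|.$$

*Proof.* We use the inequality of Nazarov (1993). If $f(z)=\sum_{i=1}^4c_ie^{\lambda_iz}$ with real $\lambda_i$, and $E$ is a subset of positive measure of an interval $I$, then
$$\sup_I|f|\le e^{|I|\max|\lambda_i|}\,(C|I|/|E|)^3\sup_E|f|$$
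with $C$ absolute. By a limit, this applies to $\mathcal V=\operatorname{span}\{1,e^{-z},ze^{-z},e^{-2z}\}$. So for $f\in\mathcal V$ and $|I|\le2$, the part of $I$ where $|f|<\varepsilon\sup_I|f|$ has measure at most $C\varepsilon^{1/3}|I|$.

For $y\neq 0$, consider $\psi(\xi)=a_2\xi\sigma'(\xi y)+a_1\sigma(\xi y)+a_0$. Set $s^*=1/2$ if $|y|\le1$, and $s^*=H(y)$ otherwise. We claim that, with an absolute constant,
$$\Pr(|\psi(\xi)|<\varepsilon|a_1s^*+a_0|)\le C\varepsilon^{1/3}.\tag{3}$$
By symmetry, take $y>0$. The function $f(z)=(1+e^{-z})^2\psi(z/y)$ lies in $\mathcal V$, and its prefactor lies in $[1,4]$ for $z\ge0$.

If $y\le1$, use $I=[0,2y]$ and $f(0)=4(a_1/2+a_0)$. If $y>1$, cut $[y,2y]$ into intervals with lengths in $[1,2]$. On each, $\sup|f|\ge c|f(\infty)|=c|a_1+a_0|$, because $\mathcal V$ is finite-dimensional and translations preserve both $\mathcal V$ and $f(\infty)$. This proves (3).

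For (a), note that $r+v\cdot A$ is affine in each pair $(\xi_i\sigma'(\xi_iy_i),s_i)$. It equals $r$ when every pair is replaced by $(0,s_i^*)$. Restoring the pairs one at a time and applying (3) gives
$$\Pr_\xi(|r+v\cdot A|<\varepsilon^m|r|)\le Cm\varepsilon^{1/3}.$$
Integrating this tail bound proves (a).

For (b), the three functions in $\psi$ are linearly independent. By compactness, $\mathbb E|\psi|\ge c(|a_0|+|a_1|+|a_2|)$ for $\delta\le|y|\le D$. Applying this to $\xi_j$ gives
$$\mathbb E_\xi|v\cdot A|\ge c\beta|v\cdot\nabla_\theta g_j|\,\mathbb E_\xi|F_j(s,\theta)|.$$
Now replace each remaining $s_i$ by $b_i$. Each replacement costs a constant factor, by the same bound if $|y_i|\le D$, and by (3) with a small fixed $\varepsilon$ otherwise. ∎

## B Structure of the bias

**Lemma B.1 (Bias lives on ties).** *Let $\theta^*\in\mathbb R^n$ and $\eta>0$. There are an open ball $V$ centred at $\theta^*$, constants $C,D$, and a finite measure $\mu$ on a family of functions $h\in C^2(V)$ with uniformly bounded first and second derivatives, with the following property. For all large $\beta$, all $\theta\in V$, $\zeta\in\partial P(\theta)$ and $v\in\mathbb R^n$,*
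$$|v\cdot(\nabla P_\beta(\theta)-\zeta)|\le\eta|v|+C\int_{|h(\theta)|\le D/\beta}|v\cdot\nabla h(\theta)|\,d\mu(h),\tag{4}$$
$$|\nabla P_\beta(\theta)-\zeta|^2\le\eta+C\int_{|h(\theta)|\le D/\beta}\mathbb E|\nabla h(\theta)\cdot A|\,d\mu(h).\tag{5}$$

*Proof.* The right sides are upper semicontinuous in $\theta$. The left sides are continuous, and convex in $\zeta$. Any null set may be omitted when forming $\partial P$ from nearby gradients (Clarke, 1983, Theorem 2.5.1). It therefore suffices to treat almost every $\theta$, with $\zeta=\nabla P(\theta)$.

**Step 1: localisation.** Fix $R$ and a point $u^*\in\mathcal U$ with $|u^*|\le R$. Call $i$ *active* if $g_i(u^*,\theta^*)=0$. By (R2), there are orthonormal coordinates $u=(t,w)$, with $t$ scalar, in which every active $\partial_tg_i$ is non-zero at this point.

On a small product neighbourhood $I\times W\times V$, each active $g_i$ then has $|\partial_tg_i|\ge c$ and a unique root $t=z_i(w,\theta)$ in $I$. This root is $C^2$ with bounded derivatives. Each inactive comparison has $|g_i|\ge c$.

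Cover $\mathcal U\cap\{|u|\le R\}$ by finitely many such patches, and shrink $V$ to serve all of them. Choose smooth functions $\chi_\nu\ge0$, $\nu\ge1$, compactly supported in the patches, whose sum is at most one and equals one on the covered set. Put $\chi_0=1-\sum_{\nu\ge1}\chi_\nu$ and
$$\Gamma_\beta^\nu=\mathbb E[\chi_\nu A],\qquad \Gamma^\nu=\nabla_\theta\mathbb E[\chi_\nu F(H(g),\theta)]-\mathbb E[\chi_\nu(\nabla_\theta F)(H(g),\theta)].$$

By (R3), $|\Gamma_\beta^0|\le\eta_R$ uniformly in $\beta$ on the unit ball about $\theta^*$, where $\eta_R\to0$ as $R\to\infty$. The distributional limit $\Gamma^0$ obeys the same bound almost everywhere. Thus the bounded vector $\Delta=\sum_{\nu\ge1}(\Gamma_\beta^\nu-\Gamma^\nu)$ satisfies
$$|\nabla P_\beta-\nabla P-\Delta|\le2\eta_R+C/\beta.\tag{6}$$
From now on, constants may depend on the patches.

**Step 2: one line.** Fix a patch and a value $w$ whose line meets $\mathcal U$ in the patch. On this line, $\chi_\nu p$ is a uniformly Lipschitz function $\pi(t)$ restricted to an interval $[z_-,z_+]\subset\bar I$. Its endpoints do not depend on $\theta$.

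Negating comparisons and complementing their truth values if necessary, assume that all active $g_j$ increase in $t$. Number them so that $z_1\le z_2\le\cdots$. Let $b^j$ make the first $j$ active comparisons true and the other active ones false, with the inactive ones at their constant values. Define the bounded weights
$$\omega_j^\beta=\int_{z_-}^{z_+}\pi\,\mathbb E_\xi[F_j(s,\theta)\,\partial_ts_j]\,dt,\qquad \omega_j=\mathbf 1[z_-<z_j<z_+]\,\pi(z_j)F_j(b^j,\theta).$$
Write $\nabla z_j$ for the gradient in $\theta$. Then
$$\Gamma_\beta^\nu=-\int\sum_j\omega_j^\beta\nabla z_j\,dw+O(1/\beta),\qquad \Gamma^\nu=-\int\sum_j\omega_j\nabla z_j\,dw.\tag{7}$$

The first formula follows from $\nabla_\theta g_j=-\partial_tg_j\nabla z_j+O(|t-z_j|)$ and the exponential decay of $\sigma'$.

The second holds for almost every $\theta$. Indeed, the gradient of a $C^1$ function vanishes almost everywhere on its zero set. By Fubini's theorem, for almost every $\theta$ and almost every $w$, any two of the points $z_j,z_\pm$ that coincide have equal gradients. The unrelaxed line integral is Lipschitz in the roots, so we may linearise them when differentiating. The linearised points keep their order and their ties, which gives the stated integrand. Dominated convergence completes (7).

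**Step 3: the direction of the bias.** Fix $D_0\ge1$. Split the points $z_j,z_\pm$ into clusters by cutting at every gap longer than $D_0/\beta$. For a cluster containing neither endpoint,
$$\sum_{j\in\text{cluster}}(\omega_j^\beta-\omega_j)=O(e^{-cD_0}+D_0/\beta).\tag{8}$$
If the cluster lies outside $[z_-,z_+]$, this follows from the decay of $\sigma'$.

Otherwise, extend its convex hull by $D_0/(2\beta)$ on each side. The cluster's sigmoids have variation $O(e^{-cD_0})$ outside this interval. Inside it, the other sigmoids have variation $O(e^{-cD_0}+1/\beta)$, and $\pi$ varies by $O(D_0/\beta)$. Up to the error in (8), $\sum\omega_j^\beta$ is therefore a value of $\pi$ times the mean increment of $F(s,\theta)$ across the interval. The sum $\sum\omega_j$ telescopes to the same quantity within the same error, since $F_j(b^j,\theta)=F(b^j,\theta)-F(b^{j-1},\theta)$. This proves (8).

Choose a representative $z_*$ in each cluster, taking an endpoint if there is one, and write $\nabla z_j=\nabla(z_j-z_*)+\nabla z_*$. In $\Gamma_\beta^\nu-\Gamma^\nu$, the terms in $\nabla z_*$ either vanish or are controlled by (8).

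Let $h$ range over the pairwise differences of the functions $z_j(w,\cdot)$ and the constants $z_\pm(w)$. Let $\mu$ be $dw$, summed over pairs and patches. With $D=(m+1)D_0$, we obtain
$$|v\cdot\Delta|\le C\int_{|h|\le D/\beta}|v\cdot\nabla h|\,d\mu+C(e^{-cD_0}+D_0/\beta)|v|.\tag{9}$$

**Step 4: noise dominates bias.** We show that, uniformly in $\theta$ as $\beta\to\infty$,
$$|v\cdot\Delta|\le C\,\mathbb E|v\cdot A|+o(1)|v|.\tag{10}$$
Clearly $|v\cdot\Gamma_\beta^\nu|\le\mathbb E|v\cdot A|$, so only $\Gamma^\nu$ needs attention. The lines with $0<z_+-z_-<1/\beta$ have measure $o(1)$.

On any other line, take $j$ with $\omega_j\ne0$. Consider the $t\in[z_-,z_+]$ within $1/\beta$ of $z_j$ and at least $1/(4m\beta)$ from every root. These form a set of length at least $1/(2\beta)$, on which all $|y_i|\ge c$ and $|y_j|\le C$. If $H(y_i)\ne b_i^j$, then $z_i$ lies between $t$ and $z_j$, so $|y_i|\le C$ as well.

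Lemma A.1(b) thus applies with $b=b^j$. Multiply it by $\pi(t)$ and integrate over this set. Using $\pi(t)\ge\pi(z_j)-C/\beta$ and $|v\cdot\nabla_\theta g_j|\ge c|v\cdot\nabla z_j|-C|v|/\beta$, we get
$$|\omega_j|\,|v\cdot\nabla z_j|\le C\int_{z_-}^{z_+}\pi\,\mathbb E_\xi|v\cdot A|\,dt+C|v|/\beta.$$
Summing over $j$ and integrating over $w$ proves (10).

Finally, choose $R$, then $D_0$, then $\beta$ large. Equations (6) and (9) give (4). For (5), take $v=\Delta$ in (9), bound $|\nabla h\cdot\Delta|$ by (10), and use (6). ∎

## C Proof of Proposition 4.3

### C.1 Time spent near a tie

For $L\ge1$, the *window* starting at $K$ consists of $\ell=\lceil L\beta_K/N_K\rceil$ consecutive iterations.

**Lemma C.1 (Ties are soon broken).** *Assume $\tau_k\to\infty$. Take $V,D$ and $h$ from Lemma B.1, and let $V'$ be the concentric ball of half the radius. Suppose $\theta_K\in V'$, and let $k_V$ be the first subsequent iteration outside $V$. Given the past, $k_V$ lies in the window with probability $o(1)$, and*
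$$\mathbb E_K\,\frac1\ell\sum_{k=K}^{K+\ell-1}\mathbf 1\big[k<k_V,\ |h(\theta_k)|\le D/\beta_k\big]\;\mathbb E_k|\nabla h(\theta_k)\cdot A|\le CL^{-1/3}+o(1).$$
*Here $C$ does not depend on $L$. The $o(1)$ terms are for fixed $L$ and $K\to\infty$, uniformly in $h$ and $\theta_K$.*

*Proof.* Condition on the past at $K$. Write $\gamma,\beta,N,\tau$ for the values at $K$, and put $a=\gamma\beta/N$. Then $a\to0$ and $N/\beta=\gamma\beta/\tau\to0$. Since $\ell=o(K)$, the schedule is comparable to these values throughout the window. The window contains at most $CL\beta$ samples, and its step sizes sum to at most $CLa$. The expected path length before exit is therefore $O(La)$, which proves the first claim.

Number the window's samples in order, and let $n_k$ count those drawn before iteration $k$. For sample $i$ of iteration $k$, put
$$J_i=\mathbf 1[k<k_V]\,\frac{\gamma_k}{aN_k}\,\nabla h(\theta_k)\cdot A_i,\qquad\text{so that }|J_i|\le CZ_i.$$

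**Step 1: removing the smooth part.** For $k<k_V$, write
$$h(\theta_k)/a=d_k+\sum_{i\le n_k}J_i+R_k,\qquad d_k=\frac{h(\theta_K)+(t_k-t_K)\nabla h(\theta_K)\cdot B_0(\theta_K)}a.$$
The number $d_k$ is known at time $K$. The remainder $R_k$ has three parts.

- Taylor's error has mean absolute value $O(\ell\gamma)=o(1)$, because $\mathbb E_l|\theta_{l+1}-\theta_l|^2\le C\gamma a$.
- The centred $B$ terms form a martingale with variance $O(\ell\gamma^2/a^2)=O(LN/\beta)=o(1)$.
- Replacing $\nabla h(\theta_l)\cdot\mathbb E_lB$ by $\nabla h(\theta_K)\cdot B_0(\theta_K)$ costs $o(1)$ in mean, by uniform continuity and the bound on path length.

If $|h(\theta_k)|\le D/\beta_k$, then $|h(\theta_k)|/a\le D/\tau$, which tends to zero. So there is a deterministic $\varepsilon=o(1)$ such that, for each $k$ and outside an event of probability $o(1)$, the indicator in the lemma vanishes unless
$$\Big|d_k+\sum_{i\le n_k}J_i\Big|\le\varepsilon.\tag{11}$$

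**Step 2: no return after a jump.** Fix $k$ and put $X_i=d_k+J_1+\dots+J_i$. Let $f(x)=\log(1+\log^+(1/|x|))$. For $X\ne0$ and $x=\min(1,|X|)$,
$$f(X+J)-f(X)\le\frac{\log^+(|X|/|X+J|)}{\log(e/x)}.$$
Take $X=X_{i-1}$ and $J=J_i$. Given the earlier samples and $u$, the numerator has $\xi$-mean at most $C\min(1,Z/x)$. This is elementary when the bound $CZ$ on $|J|$ is below $|X|/2$, and follows from Lemma A.1(a) otherwise. By (1), the conditional mean increment of $f(X_i)$ is at most $C/\beta$. In particular, once $X_i$ is non-zero it almost surely stays so.

Put $\delta=L^{-1/2}$, and let $i_*$ be the first index with $|J_i|>\delta$. By that index, $|X_i|$ has exceeded $\delta/2$ at least once. Summing the increment bound from the first such time, and applying Markov's inequality, gives
$$\Pr(i_*\le n_k,\ |X_{n_k}|\le\varepsilon)\le\frac{f(\delta/2)+CL}{f(\varepsilon)}=o(1).$$
We also have $\mathbb E_k|\nabla h\cdot A|\le C$. By (11), the iterations with $i_*\le n_k$ therefore contribute $o(1)$ to the average in the lemma.

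**Step 3: before the first jump.** Let $J$ denote one sample of iteration $k<k_V$, and let $q_k$ be the conditional probability that $|J|>\delta$. Put $q_k=0$ after exit. Splitting $|J|$ at $\delta$ and $1/\delta$, and using (1), gives
$$\mathbb E_k|\nabla h\cdot A|\le C\beta\Big(\delta\,\mathbb E_k\min(1,|J|/\delta)+\frac{q_k}\delta+\delta\,\mathbb E_kJ^2\Big)\le C\delta\log(e/\delta)+\frac{C\beta q_k}\delta.$$
Since $N_kq_k\le CN/(\delta\beta)=o(1)$, batch $k$ contains a jump larger than $\delta$ with conditional probability at least $N_kq_k/2$. At most one batch contains the first jump, so
$$\mathbb E\sum_k\mathbf 1[i_*>n_k]\,q_k\le C/N.$$
The remaining iterations thus contribute at most $C\delta\log(e/\delta)+C/(\delta L)\le CL^{-1/3}$. ∎

### C.2 Sufficiency

Assume $\tau_k\to\infty$. Fix a closed ball $\Theta$ and $\eta,T>0$. Cover $\Theta$ by finitely many balls $V'$ as above, and put $\bar e_k=\min(1,e_k^2)$. Integrate Lemma C.1 against $\mu$ and use (5). For a large fixed $L$, the average of $\bar e_k$ over any late window starting in $\Theta$ then has conditional mean at most $2\eta$.

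Cover $I(K,T)$ by consecutive windows. Let $Y_j$ be the sum of $\gamma_k\bar e_k$ over window $j$ if that window starts in $\Theta$, and zero otherwise. Each window has total step size $O(\gamma_K\beta_K)$, and for large $K$ these totals sum to at most $T+1$. The conditional means of the $Y_j$ sum to at most $C_0\eta(T+1)$, where $C_0$ depends only on the schedule. Azuma's inequality gives
$$\Pr\Big(\sum_jY_j>C_0\eta(T+1)+\eta\Big)\le e^{-c/(\gamma_K\beta_K)}.$$

This is summable in $K$. Apply the Borel–Cantelli lemma along countably many $\eta\downarrow0$, $T\uparrow\infty$ and $\Theta\uparrow\mathbb R^n$. On almost every bounded run, $\sum_{I(K,T)}\gamma_k\bar e_k\to0$ for all $T$. The $e_k$ are bounded on such a run, so the Cauchy–Schwarz inequality gives statement 2.

### C.3 Necessity

Suppose that $\tau_K$ is bounded along a subsequence. Let $x$ be standard normal, take the rule `q :- x > θ, x > -θ`, and start at $\theta_1=0$. Then $P(\theta)=\Phi(-|\theta|)$.

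Let $W_1,W_2$ be independent with distribution function $\bar\sigma(y)=\mathbb E\sigma(\xi y)$. Then $P_\beta(\theta)=\mathbb E\,\Phi(-\max(\theta+W_1/\beta,-\theta+W_2/\beta))$, and so
$$P_\beta'(\theta)=-\phi(\theta)\,\psi(\beta\theta)+O(1/\beta),\qquad \psi(y)=\mathbb E\operatorname{sign}(2y+W_1-W_2).\tag{12}$$
The function $\psi$ is odd and strictly increasing, with $|\psi|<1$.

Let $\mathcal E_k=\{|\theta_l|\le1\text{ for all }l\le k\}$ and $\mathcal E=\bigcap_k\mathcal E_k$. Then $\Pr(\mathcal E)>0$. Indeed, samples with large $|x|$ move the parameter arbitrarily little, so any finite initial segment stays in $[-1/4,1/4]$ with positive probability. By (2), all sufficiently late noise sums over unit time intervals are then below a small constant with positive conditional probability. By (12), the drift on $1/4\le|\theta|\le1$ points inwards and is bounded away from zero, so such a run stays in $[-1,1]$.

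Take a large $K$ in the subsequence. For $D\ge1$, put $\rho=D/\beta_K$ and $f(\theta)=\sqrt{\theta^2+\rho^2}$. For $k\in I(K,T)$ and $|\theta_k|\le1$, the bound $f''\le1/\rho$ gives
$$\mathbb E_kf(\theta_{k+1})-f(\theta_k)\le\gamma_k\Big(f'(\theta_k)P'_{\beta_k}(\theta_k)+\frac{C(\tau_k+\gamma_k\beta_k)}D\Big)\le\gamma_k\big(-c+C\,\mathbf 1[|\theta_k|<\rho]\big).$$
Here $c,C$ are absolute, provided that $D$ is large in terms of $T$ and the schedule. Take $T=3/c$, multiply by $\mathbf 1_{\mathcal E_k}$ and sum. Since $f\ge0$, and $f(\theta_K)\le2$ on $\mathcal E_K$,
$$C\sum_{k\in I(K,T)}\gamma_k\Pr(\mathcal E,\ |\theta_k|<\rho)\ge\Pr(\mathcal E)-o(1).$$

When $|\theta_k|<\rho$, the product $\beta_k|\theta_k|$ is bounded, so (12) bounds $e_k$ away from zero. Hence $\mathbb E[\mathbf 1_{\mathcal E}\sum_{I(K,T)}\gamma_ke_k]$ does not tend to zero. By bounded convergence, statement 2 fails. ∎

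## D Proof of Proposition 4.4

We use the following results of Benaïm et al. (2005, Propositions 1.3 and 3.27, Theorems 3.6, 4.1 and 4.2). Suppose that a bounded sequence satisfies $\theta_{k+1}-\theta_k\in\gamma_k(\partial P(\theta_k)+U_k)$, where $\gamma_k\to0$, $\sum\gamma_k=\infty$, and
$$\lim_{K\to\infty}\max_{k\in I(K,T)}\Big|\sum_{l=K}^k\gamma_lU_l\Big|=0\quad\text{for every }T.$$
Then the shifts of its interpolation are precompact, and their limit points solve $\dot x\in\partial P(x)$. Suppose also that $P$ never decreases along solutions, that $P(x(t))>P(x(0))$ for $t>0$ whenever $x(0)\notin\mathrm{Crit}$, and that $P(\mathrm{Crit})$ has empty interior. Then all accumulation points lie in $\mathrm{Crit}$.

Here $U_k$ is $\epsilon_k$ plus a vector of norm at most $e_k$. So (2) and Proposition 4.3 give statement 1.

Next, let $x$ be a solution on $[0,T]$, and fix $\eta>0$. Cut it into finitely many pieces, each inside a ball from Lemma B.1. Apply (4) with $v=\zeta=\dot x(t)$ and integrate over time. For each $h$, the derivative of $h\circ x$ vanishes almost everywhere on $\{h\circ x=0\}$. The integral term therefore tends to zero as $\beta\to\infty$, by dominated convergence. Since $P_\beta\to P$ and $\eta$ is arbitrary,
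$$P(x(T))-P(x(0))=\int_0^T|\dot x|^2\,dt.$$
This increment is non-negative, and it vanishes only if $x$ rests at a critical point. Statement 3 follows.

For statement 2, put $d(\theta)=\min(1,\operatorname{dist}(\theta,\mathrm{Crit}))$. The solutions on $[0,1]$ that stay in a given closed ball form a compact set. So for each $\eta>0$ there is $C_\eta$ such that all of them satisfy
$$\int_0^1d(x(t))\,dt\le\eta+C_\eta\big(P(x(1))-P(x(0))\big).$$
By statement 1 and precompactness, every late unit segment of the interpolated run satisfies this with $2\eta$ in place of $\eta$. On summing over segments, the increments of $P$ telescope and stay bounded. The time average of $d$ thus tends to zero. As the run is bounded and $|\theta_{k+1}-\theta_k|\to0$, statement 2 follows. ∎

## E Proof of Proposition 4.1

Let $\bar\sigma(y)=\mathbb E\sigma(\xi y)$, which equals $\sigma(y)$ without jitter. Since $F$ is affine in each argument, averaging over $\xi$ replaces each sigmoid by $\bar\sigma$.

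**Step 1: slopes.** In both examples there are $c_0,y_0,D>0$ such that, for large $\beta$,
$$P_\beta'\le-2c_0\ \text{ on }[-y_0/\beta,0],\qquad P_\beta'\ge2c_0\ \text{ on }[-1/4,-D/\beta].\tag{13}$$
In Example 3.1 this follows from $P_\beta'(\theta)=0.1-\bar\sigma(\beta\theta)(1-\bar\sigma(\beta\theta))+o(1)$, uniformly on $[-1/4,0]$.

In Example 3.2,
$$P_\beta'(y/\beta)=\int\phi(t/\beta)\sum_j\alpha_j\bar\sigma'(t+\alpha_jy)\,F_j\big(\bar\sigma(t+\alpha_1y),\dots,\bar\sigma(t+\alpha_4y)\big)\,dt.$$
This converges locally uniformly to a continuous function of $y$. Its value at $0$ is $\phi(0)\sum_j\alpha_j\int_0^1F_j(s,s,s,s)\,ds$. These integrals are the Shapley values of $F$ (Owen, 1972).

Since $\sum\alpha_j=0$, we have $\sum_j\alpha_j\partial_jw_l=\alpha_l(1-s)^2$ on the diagonal. The value at $0$ is thus $\phi(0)(3-M)/(3M)$, which is negative for $M=4$. For the second bound in (13), the thresholds are $2|\theta|$ apart, so $|P_\beta'-P'|\le C(e^{-\beta|\theta|}+1/\beta)$.

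**Step 2: noise.** In both examples, $|G|\le C\beta$ and $\mathbb EG^2\le C\beta$ for all $\theta$. Hence there is $c>0$ such that
$$\mathbb E_i\exp\big(\lambda\gamma_i(\pm\epsilon_i-c_0)\big)\le1\qquad\text{for }0\le\lambda\le c\beta_i/\tau_i.$$
As $\tau_i\log i\to0$, the choice $\lambda=8\beta_l(\log l)/y_0$ is allowed for all $i\ge l$ when $l$ is large. Apply the maximal inequality for non-negative supermartingales. With probability at least $1-2\sum_{l\ge K}l^{-2}$,
$$\Big|\sum_{i=l}^k\gamma_i\epsilon_i\Big|\le\frac{y_0}{4\beta_l}+c_0\sum_{i=l}^k\gamma_i\qquad\text{for all }k\ge l\ge K.\tag{14}$$

**Step 3: trapping.** Assume (14), with $K$ large. Since $\gamma_l\beta_l\to0$, step $l$ has length at most $y_0/(2\beta_l)$.

Suppose that $k$ is the first index with $\theta_k\ge0$. Let $l<k$ be the last index with $\theta_l<-y_0/\beta_l$. Then $\theta_{l+1}<-y_0/(2\beta_l)$. By (13) and (14), the remaining steps up to $k$ add at most $y_0/(4\beta_l)$, a contradiction. So all iterates are negative.

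During a stretch that starts at $l$ and has $\theta_i\in[-1/4,-D/\beta_i]$, the same bounds give
$$\theta_k\ge\theta_l+c_0(t_k-t_l)-y_0/(4\beta_l).$$
Such a stretch starts either at the initial point or above $-(D+y_0)/\beta_{l-1}$. It therefore never reaches $-1/4$, and it ends in finite time. Later stretches stay above $-C/\beta_l$, where $l$ is their starting index. Hence $\theta_k\to0$.

In Example 3.2, samples with large $|x|$ keep any finite initial segment arbitrarily close to $\theta_1$ with positive probability. This gives the claim for $K=1$. ∎

## F Proof of Proposition 4.2

Put $t=\beta x$, $y=\beta\theta$ and $s_i=\sigma(t+\alpha_iy)$. The relaxation of $w_j$ is $e^{t+\alpha_jy}\prod_i(1-s_i)$. For $M=3$, the binomial theorem gives
$$F(s)=\frac12+\frac43\sinh^3(y)\,e^t\prod_i(1-s_i),$$
and so
$$G=\frac43\,\beta\sinh^2(y)\Big(3\cosh y-\sinh y\sum_i\alpha_is_i\Big)e^t\prod_i(1-s_i).$$
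For $|y|\le1/2$ the bracket exceeds $0.9$, because $|\sum\alpha_is_i|\le4$. In this range $G=\beta^3\theta^2\psi$, where $0\le\psi\le C_1$ for all $t$, and $\psi\ge c_1>0$ when $|t|\le1$.

Let $\bar\psi_k$ be the batch average of $\psi$, and let $f_k$ be the fraction of batch $k$ with $|\beta_kx|\le1$. Put $r_k=-1/\theta_k$ and $m_k=\max(2\beta_k,2C_1\gamma_k\beta_k^3)$. If $r_k\ge m_k$, then
$$r_{k+1}=\frac{r_k}{1-\gamma_k\beta_k^3\bar\psi_k/r_k}\ge r_k+c_1\gamma_k\beta_k^3f_k.\tag{15}$$

The $f_k$ are independent, lie in $[0,1]$, have means at least $c/\beta_k$, and do not depend on $\theta_1$. Since $\beta_k=o(k/\log k)$, Chernoff's bound and the Borel–Cantelli lemma give $\sum_{k/2\le l<k}f_l\ge ck/\beta_k$ for all large $k$, almost surely. Consequently
$$S_k:=c_1\sum_{l<k}\gamma_l\beta_l^3f_l\ge c\,k\gamma_k\beta_k^2,\qquad \frac{m_k}{S_k}\le C\Big(\frac1{\beta_k}+\frac{\beta_k}k\Big)\to0.$$

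Thus $Q=\sup_k(m_k-S_k)$ is almost surely finite and does not depend on $\theta_1$. On the event $r_1\ge Q$, induction with (15) gives $r_k\ge r_1+S_k\to\infty$, so $\theta_k\to0$. The probability of this event tends to one as $\theta_1\uparrow0$. ∎
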